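# Separating Strategic Risk from Chance in Risk-Sensitive Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study general-sum Markov games whose agents maximize entropic risk measures with different risk parameters. The guarantees of Fei and Xu (2024) for this model are exponential both in the number of agents and in the product of risk parameter and horizon. We show that, for correlated equilibria, the risk that agents create by randomizing carries no exponential cost. After $K$ episodes, our algorithm returns a Markov policy under which every agent $m$ has equilibrium gap $\sigma_m/\sqrt K+1/K$, up to polynomial factors. Here $\sigma_m$ measures only that agent's exposure to transition noise under pure policies, and the other agents' risk parameters enter only through a logarithm. In deterministic games $\sigma_m=0$, although merely evaluating the uniform policy can take exponentially many episodes. For regret, in contrast, we prove that equilibrium bias is unavoidable: agents with no exposure must pay for the exploration that others need. The minimax regret at exposure $\sigma$ is of order $(\sigma K)^{2/3}$ for $K^{-1/4}\le\sigma\le K^{1/2}$, already at logarithmic horizon.

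## 1 Introduction

An agent in a Markov game faces two kinds of risk. One comes from random transitions, and we call it chance. The other comes from the agents' own randomization, and we call it strategic risk. A firm may fear a rare market crash, and it may also fear a rare audit. The probability of the crash is a fact about the environment, whereas the probability of the audit is part of the equilibrium.

The entropic risk measure treats the two alike. Agent $m$, with total reward $R_m\in[0,H]$ and risk parameter $\beta_m$, maximizes
$$V_m=\frac1{\beta_m}\log\mathbb E\big[e^{\beta_mR_m}\big].$$
An event of probability $e^{-|\beta_m|H}$ can determine this value, which makes single-agent learning exponentially hard in the worst case.

Fei and Xu (2024) gave the first finite-sample guarantees for the multi-agent problem. They identified *equilibrium bias*, in which a learner serves the most risk-sensitive agents at the expense of the rest. Their remedy divides the equilibrium gap of agent $m$ by
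$$\Phi_H(\beta_m)=\frac{e^{|\beta_m|H}-1}{|\beta_m|H}.$$
After $K$ episodes, their algorithm leaves agent $m$ a gap of $\widetilde O\big(\Phi_H(\beta_m)\sqrt{H^4S^2\prod_\ell A_\ell/K}\big)$, where $S$ is the number of states and $A_\ell$ is the number of actions of agent $\ell$. Their lower bound embeds a single-agent problem. It therefore leaves open what the *interaction* between risk-sensitive agents costs, and who has to pay.

We answer both questions for correlated and coarse correlated equilibria.

- **Strategic risk has polynomial cost.** We define the exposure $\sigma_m$ of an agent to chance. Our algorithm gives every agent a gap of $\mathrm{poly}\cdot(\sigma_m/\sqrt K+1/K)$ without knowing the exposures. The bound contains no joint action count, and $\Phi_H$ enters only through its logarithm. A variant runs in polynomial time.
- **The learned policy is free of equilibrium bias.** The guarantee of agent $m$ does not depend on the exposures of the other agents.
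- **Regret is not.** We prove a trade-off between the regrets of exposed and unexposed agents, and match it up to logarithmic factors. In particular, no $\sqrt K$ regret bound can be polynomial in $H$, the risk parameters and the exposures, even with four agents.

## 2 Related Work

For risk-neutral games, optimistic value iteration scales with the joint action space (Liu et al., 2021). V-learning removes this dependence for correlated equilibria (Jin et al., 2021; Song et al., 2022). Later methods obtain Markov policies by combining backward induction with a growing collection of roll-in policies (Daskalakis et al., 2023; Cui et al., 2023; Wang et al., 2023). Our outer loop follows this pattern. These methods control additive errors, and an additive error in $\mathbb E e^{\beta R}$ costs an exponential factor when converted to a value.

For a single agent, Fei et al. (2020, 2021) proved regret bounds under entropic risk and introduced the exponential Bellman equation, which we use. Essakine and Vernade (2026) obtained the tight worst-case sample complexity, and Bahrami et al. (2026) treated the discounted case. Essakine and Vernade identify the relative variance of $e^{\beta R}$ as the quantity governing their rate. Our exposure is its square root, rescaled and maximized over *pure* joint policies. This restriction is immediate for one agent, but equilibria must randomize. Mazumdar et al. (2024) and Gonzales et al. (2026) study risk-averse quantal response equilibria, a different solution concept.

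Our stage solver builds on the duality argument of Hart and Schmeidler (1989) and the cutting-plane method of Papadimitriou and Roughgarden (2008). Jiang and Leyton-Brown (2011) obtained cuts from pure profiles. Both algorithms need expected payoffs under product distributions, which are unavailable here. Hart and Nisan (2018) related correlated equilibria to finding a sink of a flow, and proved that exact solutions have exponential cost under pure-profile queries. We show that sinks can be found quickly up to a *relative* error. We also borrow the telescoping of estimates from multilevel Monte Carlo (Giles, 2008), and cutting through centerpoints (see Basu and Oertel, 2017).

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Standard deviation is denoted by $\mathrm{sd}$. The symbol $\lesssim$ hides a universal constant, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors.

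### 3.2 Problem Setup

The game has $M$ agents, horizon $H$, a state space $\mathcal S$ of size $S$, and a fixed initial state $s_1$. Agent $m$ has an action set $\mathcal A_m$ of size $A_m$, and $\mathcal A=\prod_m\mathcal A_m$. The kernels $P_h(\cdot\mid s,a)$ and deterministic rewards $r_{h,m}(s,a)\in[0,1]$ are unknown. The risk parameters are known.

We use the self-play protocol of Fei and Xu (2024). In episode $k$, a central learner chooses a joint policy $\pi^k$ and observes one trajectory with all its rewards. It has no simulator. For a failure probability $\delta\in(0,1)$, put
$$d=\sum_mA_m^2,\qquad \beta_*=\max_m|\beta_m|,\qquad \iota=4\log\frac{SHdK(2+\beta_*)}{\delta}.$$
The neighborhood of a joint action is $\mathcal N(a)=\{(b,a_{-m}):m\in[M],\,b\in\mathcal A_m\}$. It has at most $d$ elements.

### 3.3 Policy and Value Functions

A policy $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ on $\mathcal A$ for each $(h,s)$. It is *pure* if all these distributions are point masses. Let
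$$R_m=\sum_{h=1}^Hr_{h,m}(s_h,a_h),\qquad Z_m^\pi=\mathbb E_\pi e^{\beta_mR_m},\qquad V_m^\pi=\frac{\log Z_m^\pi}{\beta_m}.$$
For $\beta_m=0$ we set $V_m^\pi=\mathbb E_\pi R_m$.

### 3.4 Equilibrium

A modification $\psi$ for agent $m$ consists of maps $\psi_{h,s}:\mathcal A_m\to\mathcal A_m$. The policy $\psi\diamond\pi$ draws a joint action from $\pi$ and applies $\psi_{h,s}$ to its $m$-th coordinate. Define
$$\mathrm{Gap}_m(\pi)=\max_\psi V_m^{\psi\diamond\pi}-V_m^\pi,\qquad \mathrm{Reg}_m=\sum_{k=1}^K\mathrm{Gap}_m(\pi^k),\qquad \overline{\mathrm{Reg}}=\sum_{k=1}^K\max_m\mathrm{Gap}_m(\pi^k).$$
None of these is normalized. A correlated equilibrium (CE) is a policy whose gaps are all zero.

The gap for coarse correlated equilibrium (CCE) allows only constant maps $\psi_{h,s}$ and takes the positive part. It is at most the CE gap, and for product policies it is the Nash equilibrium (NE) gap. We prove upper bounds for CE and lower bounds for CCE.

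## 4 Exposure and Equilibrium Bias

### 4.1 The Worst-Case Normalization and Its Pitfalls

The factor $\Phi_H(\beta_m)$ charges an agent for the worst environment it could face. A guarantee normalized by this factor says nothing about that agent until $K$ is exponential in $|\beta_m|H$, even in a deterministic game.

Strategic risk seems at first to justify this. Take $M$ agents with two actions each, deterministic transitions, $\beta_1=1$ and $H=M+2$. Let $R_1=\log(1+2^M)$ if the first joint action equals a hidden profile, and $R_1=0$ otherwise. The uniform policy has value $\log2$. Without the hidden profile, its value is $0$. Distinguishing the two cases takes $\Omega(2^M)$ episodes.

An efficient learner therefore cannot evaluate even the policy from which no-regret methods usually start. We show that it can still find an equilibrium.

### 4.2 Exposure and a Lower Bound

**Definition 1.** The *exposure* of agent $m$ is
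$$\sigma_m=\max_{\omega\text{ pure}}\ \frac{\mathrm{sd}_\omega(e^{\beta_mR_m})}{|\beta_m|\,\mathbb E_\omega e^{\beta_mR_m}}.$$
For $\beta_m=0$, it is $\max_{\omega\text{ pure}}\mathrm{sd}_\omega(R_m)$.

Exposure is zero in deterministic games. A variable in $[u,v]$ with $u>0$ and mean $\mu$ has variance at most $(v-\mu)(\mu-u)\le\mu^2(v-u)^2/(4uv)$. Hence every game satisfies
$$\sigma_m\le\frac{\sinh(|\beta_m|H/2)}{|\beta_m|}=\frac H2\,e^{-|\beta_m|H/2}\,\Phi_H(\beta_m).\tag{1}$$

The next theorem shows that exposure must be paid for. Under regret, part of the cost falls on agents who have none.

**Theorem 1.** Let $\sigma>0$, $K\ge1$ and $H\ge1+\log(51K(1+\sigma^2))$. Consider games with four agents, two actions each, $33$ states, risk parameters $(0,-1,1,-1)$, and exposures $\sigma_1=\sigma_2=0$ and $\sigma_3,\sigma_4\le\sigma$. The following hold for every algorithm, with CCE, CE or NE gaps.

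(a) In some such game, the policy $\hat\pi$ returned after $K$ episodes satisfies, with probability at least $3/8$,
$$\max_m\mathrm{Gap}_m(\hat\pi)\ge\frac1{96}\min\Big\{1,\frac{\sigma}{\sqrt{K+10}}\Big\}.$$

(b) For every $0\le n\le K/48$, there is such a game in which
$$\mathbb E[\mathrm{Reg}_1+\mathrm{Reg}_2]>n\qquad\text{or}\qquad\mathbb E[\mathrm{Reg}_3+\mathrm{Reg}_4]\ge\frac K{192}\min\Big\{1,\frac\sigma{\sqrt{n+10}}\Big\}.$$

(c) If $1/K\le\sigma\le\sqrt K$, then $\mathbb E\,\overline{\mathrm{Reg}}\gtrsim(\sigma K)^{2/3}$ in some such game.

The proof is in Appendix A. Agents 1 and 2 play a known, deterministic inspection game, and on their own they would have zero regret. Their equilibrium makes inspection exponentially rare. The values of agents 3 and 4 are decided during inspections, so learning for them requires inspecting too often. As in partial monitoring (Cesa-Bianchi et al., 2006), costly information leads to the exponent $2/3$.

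## 5 Algorithm

Let $N=2^J$ be the largest power of two not exceeding $K/(C_1S^2H^2d^4\iota^3)$, where $C_1$ is a large universal constant. If there is no such $N\ge2$, or if the $K$ episodes run out, the algorithm returns an arbitrary policy. Put $n_0=64H^2\iota$. Any $\beta_m=0$ is replaced by $1/(H^2K)$.

**Empirical models.** The algorithm works in epochs. For each $(h,s)$ it keeps a pure roll-in policy $\mu_{h,s}$, fixed within an epoch. A *probe* of $(h,s,a)$ is an episode that follows $\mu_{h,s}$ before step $h$ and plays $a$ from then on. The probe *hits* if $s_h=s$. In each epoch, every triple has its own fresh sequence of probes, generated only on demand.

For a *level* $j\in\{0,\dots,J\}$, let $n$ be the number of hits among the first $2^j$ probes. Let $n(s')$ be the number of these hits with $s_{h+1}=s'$. Define
$$\widehat P_h^j(s'\mid s,a)=\begin{cases}n(s')/n&\text{if }n(s')\ge n_0,\\0&\text{otherwise.}\end{cases}$$
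The missing mass is $\lambda_h^j(s,a)=1-\sum_{s'}\widehat P_h^j(s'\mid s,a)$. We assign it the smallest possible exponential value, $z_{h,m}=\min\{1,e^{\beta_m(H-h+1)}\}$. Starting from $\widehat Z_{H+1,m}\equiv1$, set
$$\begin{aligned}q_{h,m}^j(s,a)&=\lambda_h^j(s,a)\,z_{h,m}+\sum_{s'}\widehat P_h^j(s'\mid s,a)\,e^{\beta_mr_{h,m}(s,a)}\widehat Z_{h+1,m}(s'),\\ \widehat Z_{h,m}(s)&=\sum_a\pi_h(a\mid s)\,q^J_{h,m}(s,a).\end{aligned}\tag{2}$$
A reward is needed in (2) only if it has been observed. By induction, $q^j_{h,m}$ lies between $1$ and $e^{\beta_m(H-h+1)}$. Also, $q^0_{h,m}\equiv z_{h,m}$.

> **Algorithm 1: Multilevel Risk-Sensitive Value Iteration**
>
> 1. Set all scores $w_h(s)=0$ and choose the $\mu_{h,s}$ arbitrarily.
> 2. Start a new epoch. For $h=H,\dots,1$ and each $s$, compute $\pi_h(\cdot\mid s)$ by Algorithm 2 and $\widehat Z_{h,m}(s)$ by (2).
> 3. Call $(h,s,a)$ *admissible* if $a\in\mathcal N(a')$ for some $a'$ in the support of $\pi_h(\cdot\mid s)$. Call a policy admissible if it uses only such triples.
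> 4. Let $\hat o_h^\omega(s)$ be the probability that $\omega$ reaches $(h,s)$ under the substochastic kernels $\widehat P^J$. For each $(h,s)$, maximize it over admissible pure $\omega$ by dynamic programming.
> 5. If some maximizer has $\hat o_h^\omega(s)>2w_h(s)+1/N$, set $w_h(s)=\hat o_h^\omega(s)$ and $\mu_{h,s}=\omega$, and go to step 2. Otherwise return $\hat\pi=\pi$.

**The stage game.** Fix $(h,s)$. We split each payoff into increments between levels:
$$u_{m,j}(a)=\frac{A_mN}{\beta_mz_{h,m}}\big(q^j_{h,m}-q^{j-1}_{h,m}\big)(s,a),\qquad j\in[J].$$
Reading levels $1,\dots,j$ at one joint action costs at most $2^j$ episodes in total. Put
$$B_m=2JA_mNH\,\Phi_H(\beta_m),\qquad B=\max_mB_m,\qquad\Lambda_m=\log(1+B_m),\qquad\eta_{m,j}=\frac{\Lambda_m2^j}N.$$
Then $\sum_j|u_{m,j}(a)-u_{m,j}(a')|\le B_m$ for all $a,a'$. Moreover, $B_m\ge2$ and $\Lambda_m\ge1$.

There are $d$ incentive constraints, indexed by $i=(m,b,b')$ with $b,b'\in\mathcal A_m$. Their *gains* $g_i$ and *tolerances* $\tau_i$ are defined by
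$$g_{i,j}(a)=\mathbb 1\{a_m=b\}\big[u_{m,j}(b',a_{-m})-u_{m,j}(a)\big],\qquad g_i=\sum_jg_{i,j},\qquad\tau_i=1+\sum_j\eta_{m,j}|g_{i,j}|.$$
Expensive levels receive large relative tolerances. This is harmless because their increments are small on average.

We use the centerpoint theorem (Rado, 1946). Every finite nonempty $\mathcal Y\subset\mathbb R^d$ has a *centerpoint* $y$ in its convex hull: every closed half-space containing $y$ contains at least $|\mathcal Y|/(d+1)$ points of $\mathcal Y$.

> **Algorithm 2: Stage Solver**
>
> 1. Put $\gamma=1/(4dB^2)$. Let $\mathcal Y$ be the set of points in $(0,2]^d$ whose coordinates have the form $\gamma(1+\frac1{2N})^l$ with integers $l\ge0$. Set $\mathcal D=\emptyset$.
> 2. While $\mathcal Y\neq\emptyset$, run Algorithm 3 on a centerpoint of $\mathcal Y$. Add its output $a$ to $\mathcal D$, and delete all $y'\in\mathcal Y$ with $\langle y',g(a)-\tau(a)\rangle\le0$.
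> 3. Return a distribution on $\mathcal D$ under which $\mathbb Eg_i\le3\,\mathbb E\tau_i$ for every $i$.

**The walk.** Given $y\in\mathbb R_{>0}^d$, let $x_m$ be the stationary distribution of the continuous-time chain on $\mathcal A_m$ with rates $y_{m,b,b'}$. Let $x=\prod_mx_m$. A *type* is a pair $t=(m,j)$, and types are ordered by increasing $j$, with ties broken by $m$. Put
$$f_{t}(a)=\sum_{b'}y_{m,a_m,b'}\big[u_{m,j}(b',a_{-m})-u_{m,j}(a)\big].$$
Stationarity gives the identity of Hart and Schmeidler:
$$\sum_bx_m(b)f_t^+(b,a_{-m})=\sum_bx_m(b)f_t^-(b,a_{-m})\qquad\text{for every }a_{-m}.\tag{3}$$

At each $a$ we lay out two rows of consecutive half-open intervals, both starting at $0$.

- The *entry row* has a source interval of length $\|y\|_1$, followed by one interval of length $f_t^-(a)$ for each type, in order.
- The *exit row* has one interval of length $e^{-\eta_t}f_t^+(a)$ for each type, in order.

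> **Algorithm 3: Walk**
>
> 1. Draw $a\sim x$, and draw $\vartheta$ uniformly from the source interval.
> 2. If $\vartheta$ lies in no exit interval of $a$, return $a$.
> 3. Let $t=(m,j)$ be the type whose exit interval contains $\vartheta$. Replace $a_m$ by $b$ with probability proportional to $x_m(b)f_t^-(b,a_{-m})$.
> 4. Draw $\vartheta$ uniformly from the entry interval of type $t$ at the new $a$, and go to step 2.

Step 3 is well defined by (3). The rows are built lazily: a visit to $a$ reads $\mathcal N(a)$ only up to the larger of its entry and exit levels. The final visit reads all $J$ levels, so every admissible triple is known at level $J$.

## 6 Main Results

**Theorem 2.** Let $\Gamma=S^4H^7d^4\iota^5$. Algorithm 1 uses at most $K$ episodes. With probability at least $1-\delta$, its output satisfies, for all agents $m$ simultaneously,
$$\mathrm{Gap}_m(\hat\pi)\le\varepsilon_m(K):=C(1+|\beta_m|)^2H^2\iota\left(\sigma_m\sqrt{\frac\Gamma K}+\frac\Gamma K\right),$$
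where $C$ is a universal constant. A variant uses $\mathrm{poly}(S,H,d,K,1+\beta_*,\iota)$ real-arithmetic operations on this event, and satisfies the same bound with $\Gamma$ multiplied by $1+\beta_*H$.

The proof is in Appendix B. Gaps never exceed $H$, so committing to the output gives the following regret bound.

**Corollary 3.** Run Algorithm 1 with budget $n\le K$, and play its output afterwards. With probability at least $1-\delta$,
$$\mathrm{Reg}_m\le Hn+K\varepsilon_m(n)\ \text{ for all }m,\qquad\overline{\mathrm{Reg}}\le Hn+K\max_m\varepsilon_m(n).$$
Given a bound $\sigma\ge\max_m\sigma_m$, the choice $n=\min\{K,\lceil(\sigma K)^{2/3}+\sqrt K\rceil\}$ yields
$$\overline{\mathrm{Reg}}\le\mathrm{poly}(S,H,d,1+\beta_*,\iota)\cdot\big((\sigma K)^{2/3}+\sqrt K\big).$$

**Comparison with the lower bound.** Take the class in Theorem 1 with $\sigma\le\sqrt K$ and the smallest allowed $H$, and set $\delta=1/(2K)$. All polynomial factors above are then polylogarithmic in $K$.

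- The term $\sigma_m/\sqrt K$ matches part (a).
- For $\sqrt K\le n\le(\sigma K)^{2/3}/48$, Corollary 3 gives regret $\widetilde O(n)$ to the unexposed agents and $\widetilde O(\sigma K/\sqrt n)$ to the others. This matches part (b).
- The minimax value of $\mathbb E\,\overline{\mathrm{Reg}}$ is $\widetilde\Theta((\sigma K)^{2/3})$ for $K^{-1/4}\le\sigma\le\sqrt K$.

We do not prove that the term $1/K$ in Theorem 2, or $\sqrt K$ in Corollary 3, is optimal.

**Comparison with existing results.**

- Relative to the CE and CCE sample complexity of Fei and Xu (2024), Theorem 2 replaces $\prod_mA_m$ by a polynomial in $\sum_mA_m$. It replaces $\Phi_H(\beta_m)$ by $\sigma_m$, up to polynomial factors. By (1), this halves the exponent in the worst case. In deterministic games, no exponential factor remains.
- Their $\sqrt K$ regret bound is consistent with Theorem 1, because $\Phi_H(1)\ge K/H$ in our hard games.
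- For risk-neutral agents, Theorem 2 is a variance-dependent bound with no joint action count. In deterministic normal-form games it uses $\widetilde O(\mathrm{poly}(d)/\varepsilon)$ payoff queries. The regret-based bound recalled by Hart and Nisan (2018) scales as $\varepsilon^{-2}$.
- Our powers of $S$, $H$ and $d$ are larger than those of risk-neutral V-learning, and our learner is centralized. Theorem 2 cannot extend to NE, which needs exponentially many queries even in deterministic risk-neutral games (Babichenko, 2016).

**Technical highlights.** Identity (3) describes a flow on joint actions. Each move of the walk earns a factor $e^{\eta_t}$, and the total flow bounds how much can be earned. The length of the walk is therefore logarithmic in the payoff range, which is why $\Phi_H$ turns into $\log\Phi_H$.

Moves of level $j$ occur $\widetilde O(MN/2^j)$ times, so every level has the same episode budget. Up to polynomial factors, level $j$ has tolerance $2^j/N$, and its increment for agent $m$ has size $\sigma_m2^{-j/2}+2^{-j}$. Summing the products over $j$ gives $\sigma_m/\sqrt N+J/N$ for each agent separately.

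## 7 Conclusion

In risk-sensitive Markov games, the exponential cost of learning a correlated equilibrium comes only from chance, and each agent's final gap depends only on its own exposure. The cost of exploration cannot be separated in the same way. Theorem 1 and Corollary 3 determine, up to logarithmic factors, how much of it unexposed agents must bear on the hard class. The optimal polynomial factors, the optimal rate at zero exposure, and decentralized versions remain open.

## Appendix A: Proof of Theorem 1

**The games.** For $n\ge0$, put
$$c=\min\{1,\sigma\},\qquad\kappa=\frac{1+\sigma^2}{1+c^2},\qquad\alpha=\frac15\min\Big\{1,\sqrt{\frac\kappa{n+10}}\Big\},\qquad\Delta=c\alpha.$$
Considering $\sigma\le1$ and $\sigma>1$ separately gives $\frac18\min\{1,\sigma/\sqrt{n+10}\}\le\Delta\le1$.

We define two games, indexed by $\theta=\pm\alpha$. Only the first joint action matters. Agent 1 chooses whether to inspect, $a_1\in\{0,1\}$. Agent 2 chooses whether to violate, $a_2\in\{0,1\}$. Agents 3 and 4 choose signs $a_3,a_4\in\{\pm1\}$.

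Chance draws $W\in\{-1,0,1\}$ with $\mathbb P(W=\pm1)=(1\pm\theta)/(2\kappa)$. The game moves to the absorbing state $(a,a_1W)$, of which there are $32$. With $T=H-1$, this state pays $R_m/T$ at each remaining step, where
$$R_1=1+a_1(2a_2-1),\qquad R_2=T-\log(2-a_2+Ka_1a_2),\qquad R_3=\log Y,\qquad R_4=T-\log Y,$$
$$Y=1+10K\kappa\,a_1U,\qquad U=|W|(3+a_3a_4)+c\,a_3W.$$
We have $1\le Y\le51K(1+\sigma^2)\le e^T$, and all four returns lie in $[0,T]$.

Clearly $\sigma_1=\sigma_2=0$. For fixed $a$ and given $W\ne0$, the variable $U$ has mean at least $1$ and variance at most $c^2$. Hence $\mathbb EU^2/(\mathbb EU)^2\le\kappa(1+c^2)=1+\sigma^2$. Both $e^{R_3}$ and $e^{-R_4}$ are proportional to $Y$, so $\sigma_3,\sigma_4\le\sigma$.

For a policy, write $G_{12}=\mathrm{Gap}_1+\mathrm{Gap}_2$ and $G_{34}=\mathrm{Gap}_3+\mathrm{Gap}_4$. We use only deviations to a fixed action, so the argument covers all three equilibrium notions.

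**Inspection must be rare but present.** Let $p=\mathbb Ea_1$, $v=\mathbb Ea_2$ and $w=\mathbb Ea_1a_2\le p$. Comparing with the two fixed actions of each agent gives
$$\mathrm{Gap}_1\ge\max\{p-2w,\ 2v-1-p\},\qquad\mathrm{Gap}_2\ge\log\frac{2-v+Kw}{\min\{2,1+Kp\}}.$$
If $G_{12}\le1$, the second inequality gives $w\le5/K$. The first then gives
$$p\le G_{12}+10/K.\tag{4}$$
This bound is trivial if $G_{12}>1$.

Now suppose $p<1/(10K)$. If $v\ge2/3$, then $\mathrm{Gap}_1\ge1/3-1/10$. Otherwise $\mathrm{Gap}_2\ge\log(40/33)$. Thus
$$p<1/(10K)\quad\Longrightarrow\quad G_{12}\ge1/6.\tag{5}$$

**Agents 3 and 4 need to know $\theta$.** Let $\bar a_m=\mathbb E[a_m\mid a_1=1]$, taken to be $0$ if $p=0$. We have
$$\mathbb E[Y\mid a]=1+10Ka_1(3+a_3a_4+c\theta a_3).$$
With a fixed action, agent 3 can make $\mathbb EY=1+10Kp(3+|\bar a_4+c\theta|)$. By playing opposite to the sign of $\bar a_3$, agent 4 can make $\mathbb EY\le1+30Kp$. Since $V_3=\log\mathbb EY=T-V_4$, the sum of their gaps is at least the logarithm of the ratio of these two numbers. Therefore
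$$p\ge1/(10K)\quad\Longrightarrow\quad G_{34}\ge\log\Big(1+\frac{|\bar a_4+c\theta|}4\Big)\ge\frac{|\bar a_4+c\theta|}6.\tag{6}$$

**Information.** The games differ only in inspected episodes. Each such episode contributes Kullback–Leibler divergence $\frac\alpha\kappa\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2/\kappa$.

Suppose the expected number of inspections is at most $n+10$. By the chain rule, the divergence between the two laws of the interaction is at most $3/25$. By Pinsker's inequality, their total variation distance is at most $1/4$. Every policy computed from the interaction then satisfies
$$\mathbb P_{\alpha}(\bar a_4\ge0)+\mathbb P_{-\alpha}(\bar a_4<0)\ge3/4.\tag{7}$$
On each of these events, $|\bar a_4+c\theta|\ge\Delta$ in the corresponding game.

**Conclusion.** For (a), take $n=K$, so that (7) applies to $\hat\pi$. One of the two events has probability at least $3/8$. On it, (5) and (6) give $\max_m\mathrm{Gap}_m\ge\Delta/12$.

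For (b), suppose $\mathbb E[\mathrm{Reg}_1+\mathrm{Reg}_2]\le n$ in both games. By (4), the expected number of inspections is at most $n+10$, so (7) applies to every $\pi^k$. By (5), the expected number of episodes with $p<1/(10K)$ is at most $6n$ in each game. Hence (6) gives
$$\sum_{\theta=\pm\alpha}\mathbb E_\theta[\mathrm{Reg}_3+\mathrm{Reg}_4]\ge\frac\Delta6\Big(\frac{3K}4-12n\Big)\ge\frac{\Delta K}{12}.$$
One of the two terms is at least $\Delta K/24$, as required.

For (c), apply (b) with $n=(\sigma K)^{2/3}/48$, and note that $\overline{\mathrm{Reg}}$ is at least half of either sum. ∎

## Appendix B: Proof of Theorem 2

We may imagine that all $N$ probes of every triple are drawn at the start of each epoch, and are paid for only when read. Each stage game is then a fixed table, independent of the random choices of the walks that explore it. Until the end of the proof, all $\beta_m$ are nonzero.

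### B.1 Lemmas on the Stage Solver

The first two lemmas hold for every such table and use no concentration.

**Lemma 4.** Algorithm 3 stops almost surely, and its output satisfies $\langle y,g(a)-\tau(a)\rangle\le0$. With probability at least $1-Me^{-\iota}$, it makes at most $MN\iota$ moves and uses at most $5d^2N\iota$ episodes.

*Proof.* When the walk stops, $\vartheta$ lies in the entry row and beyond the exit row. Thus
$$\sum_te^{-\eta_t}f_t^+(a)\le\|y\|_1+\sum_tf_t^-(a).$$
Since $e^{-\eta}\ge1-\eta$,
$$\langle y,g(a)\rangle=\sum_tf_t(a)\le\|y\|_1+\sum_t\eta_tf_t^+(a)\le\langle y,\tau(a)\rangle.$$

To bound the cost, let $t_k=(m_k,j_k)$ be the type of move $k$. Give this move the weight $e^{W_k}$, where $W_k=\sum_{l\le k}\eta_{t_l}$. Define
$$\varphi_n(t,a)=\mathbb E\sum_{k\le n}e^{W_k}\,\mathbb 1\{\text{move }k\text{ occurs, leaves }a\text{ and has type }t\}.$$
We claim that, for all $n$, $t$ and $a$,
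$$\varphi_n(t,a)\le x(a)f_t^+(a)/\|y\|_1.\tag{8}$$

This is clear for $n=0$. Assume it for $n$. Among the first $n$ moves, the expected total weight of those that arrive at $a$ with type $t=(m,j)$ is
$$\sum_b\varphi_n\big(t,(b,a_{-m})\big)\cdot\frac{x_m(a_m)f_t^-(a)}{\sum_bx_m(b)f_t^-(b,a_{-m})}\le\frac{x(a)f_t^-(a)}{\|y\|_1},$$
by (3). If the denominator is zero, there are no such moves.

Each arrival draws $\vartheta$ uniformly from an entry interval of length $f_t^-(a)$. So the weighted density of $\vartheta$ on that interval is at most $x(a)/\|y\|_1$. The initial draw, with weight $1$, has exactly this density on the source interval. These intervals are disjoint, so the same bound holds on the whole half-line.

The exit interval of type $t$ has length $e^{-\eta_t}f_t^+(a)$, and leaving through it multiplies the weight by $e^{\eta_t}$. This proves (8) for $n+1$.

Let $W^{(m)}$ be the sum of $\eta_{t_k}$ over all moves with $m_k=m$. Then $e^{W^{(m)}}\le1+\sum_{k:m_k=m}e^{W_k}$. By (8) and monotone convergence,
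$$\mathbb Ee^{W^{(m)}}\le1+\sum_ax(a)\sum_j\frac{f^+_{(m,j)}(a)}{\|y\|_1}\le1+B_m=e^{\Lambda_m}.$$
Every $\eta_t$ is at least $2/N$, so the walk is almost surely finite. By Markov's inequality, with probability at least $1-Me^{-\iota}$, we have $W^{(m)}\le\Lambda_m+\iota\le2\iota\Lambda_m$ for all $m$. In that case
$$\sum_k2^{j_k}=\sum_m\frac{NW^{(m)}}{\Lambda_m}\le2MN\iota.$$
This bounds the number of moves. Each move is the exit of one visit and the entry of the next. The cost is therefore at most $d\big(2\sum_k2^{j_k}+N\big)\le5d^2N\iota$. ∎

**Lemma 5.** Algorithm 2 makes $O(d^2\iota)$ calls to the walk. At the end, some distribution on $\mathcal D$ satisfies $\mathbb Eg_i\le2\,\mathbb E\tau_i$ for all $i$. In particular, its last step is feasible.

*Proof.* By Lemma 4 and the centerpoint property, each call deletes at least a fraction $1/(d+1)$ of $\mathcal Y$. Initially $|\mathcal Y|\le(1+4N\log(2/\gamma))^d$. Since $\log B\lesssim\beta_*H+\iota$, we have $\log|\mathcal Y|\lesssim d\iota$. This bounds the number of calls.

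Suppose no such distribution exists. By the minimax theorem, there is a probability vector $y^*\in\mathbb R^d$ with $\langle y^*,g(a)-2\tau(a)\rangle>0$ for all $a\in\mathcal D$.

The bounds $2/N\le\eta_{m,j}\le B$ and $\sum_j|g_{i,j}|\le B$ give $|g_i-\tau_i|\le\min\{N\tau_i,2B^2\}$. Let $y'$ be any vector with $|y_i'-y_i^*|\le y_i^*/(2N)+\gamma$ for all $i$. Since $\tau_i\ge1$,
$$|\langle y'-y^*,g(a)-\tau(a)\rangle|\le\tfrac12\langle y^*,\tau(a)\rangle+\tfrac12\le\langle y^*,\tau(a)\rangle.$$
Consequently
$$\langle y',g(a)-\tau(a)\rangle>0\qquad\text{for all }a\in\mathcal D.\tag{9}$$
Rounding $y^*$ up to the initial grid produces such a $y'$. By (9) it is never deleted, a contradiction. ∎

**Episode budget.** Each update in Algorithm 1 more than doubles $w_h(s)+1/N$, which stays in $[1/N,2]$. So there are at most $SH(J+1)+1$ epochs. As $J\le\iota$, there are $O(S^2H^2d^2\iota^2)$ walks in total.

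For large $C_1$, the number of walks is at most $K$. If they all obey the bounds of Lemma 4, their total cost is at most $C_1S^2H^2d^4\iota^3N\le K$. The algorithm therefore finishes within budget with probability at least $1-MKe^{-\iota}\ge1-\delta/2$.

### B.2 Controlling the Empirical Models

In a given epoch, let $p_h(s)$ be the true probability that $\mu_{h,s}$ reaches $(h,s)$. Put
$$\chi_j(h,s)=\min\Big\{1,\frac{12Sn_0}{2^jp_h(s)}\Big\},$$
with value $1$ if $p_h(s)=0$. This quantity is nonincreasing in $j$.

**Lemma 6.** With probability at least $1-\delta/2$, the following hold in every epoch, for every probed triple $(h,s,a)$ and every level $j$. Write $P=P_h(\cdot\mid s,a)$, and let $\xi(s')=\widehat P_h^j(s'\mid s,a)/P(s')$ on the support of $P$.

1. For each $s'$, either $\xi(s')=0$ or $|\xi(s')-1|\le1/(2H)$.
2. Both $\sum_{s'}P(s')(\xi(s')-1)^2$ and $\lambda_h^j(s,a)$ are at most $\chi_j(h,s)$.

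*Proof.* At most $K$ probe sequences are opened. Given everything read before it is opened, each sequence is i.i.d. Write $\bar n=nP(s')$. The Chernoff bound, and Bernstein's inequality conditional on $n$, give
$$n\ge2^jp_h(s)/2-\iota,\qquad|n(s')-\bar n|\le\sqrt{2\bar n\iota}+\iota.$$
By a union bound, these hold for all opened sequences, levels and $s'$, except with probability $K(J+1)(2S+1)e^{-\iota}\le\delta/2$. They imply $\bar n/2-2\iota\le n(s')\le2\bar n+2\iota$.

If $n(s')\ge n_0$, then $\bar n\ge16H^2\iota$, so $|\xi(s')-1|\le2\sqrt{\iota/\bar n}\le1/(2H)$. Otherwise $\xi(s')=0$ and $\bar n\le3n_0$. This proves the first claim.

Both quantities in the second claim are at most $1$, so assume $\chi_j(h,s)<1$. Then $2^jp_h(s)\ge4\iota$, and hence $n\ge2^jp_h(s)/4$. In both cases above, $P(s')(\xi(s')-1)^2\le3n_0/n$. Also, $\lambda^j_h(s,a)\le Sn_0/n$. The second claim follows. ∎

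From now on, assume that the event of Lemma 6 holds and that the algorithm finishes. All objects refer to the last epoch. Put $\zeta=200S^2H^2n_0$.

**Lemma 7.** Every admissible pure policy $\omega$ and every level $j$ satisfy
$$\mathbb E_\omega\sum_h\chi_j(h,s_h)\le\zeta2^{-j}.$$

*Proof.* By Lemma 6, a product of at most $H$ nonzero ratios $\xi$ lies in $[1/2,2]$. Applying this in the epoch when $w_h(s)$ was last updated gives $w_h(s)\le2p_h(s)$. The same is trivially true if it was never updated. The stopping test then gives $\hat o_h^\omega(s)\le4p_h(s)+1/N$, so
$$\sum_{h,s}\hat o_h^\omega(s)\chi_j(h,s)\le49S^2Hn_02^{-j}=:\Sigma.$$

Let $F_h$ be the event that every transition before step $h$ has positive probability under $\widehat P^J$. Then $\mathbb P_\omega(F_h,\ s_h=s)\le2\hat o_h^\omega(s)$.

By Lemma 6, the true probability of a transition from $(h,s)$ that $\widehat P^J$ omits is at most $\chi_J(h,s)\le\chi_j(h,s)$. Summing over the first omitted transition gives $\mathbb P_\omega(F_H^c)\le2\Sigma$. Since $\chi_j\le1$,
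$$\mathbb E_\omega\sum_h\chi_j(h,s_h)\le2\Sigma+H\,\mathbb P_\omega(F_H^c)\le2(H+1)\Sigma\le\zeta2^{-j}.\qquad∎$$

Fix an agent $m$, and drop its index from $\beta,\sigma,r,R,z,q,Z,V,\eta,\Lambda$. A *$j$-model* $\mathcal M$ assigns to each admissible triple a level in $\{j,\dots,J\}$. For an admissible policy $\nu$, let $Z^\nu_{\mathcal M}$ be the value at $(1,s_1)$ of recursion (2), run with policy $\nu$ and the assigned levels.

The next lemma is where strategic risk drops out. A relative error bound for pure policies passes to every mixture of them, however small the mixing weights are.

**Lemma 8.** For every $j$-model $\mathcal M$ and every admissible policy $\nu$,
$$|Z_{\mathcal M}^\nu-Z^\nu|\le\rho_jZ^\nu,\qquad\text{where }\rho_j=|\beta|\Big(6\sigma\sqrt{H\zeta2^{-j}}+2H\zeta2^{-j}\Big).$$

*Proof.* Draw a pure policy $\omega$ by sampling $\omega_h(s)\sim\nu_h(\cdot\mid s)$ independently for all $(h,s)$. A trajectory uses each pair $(h,s)$ at most once. Hence $Z^\nu$ and $Z_{\mathcal M}^\nu$ are the averages of $Z^\omega$ and $Z_{\mathcal M}^\omega$. It suffices to treat an admissible pure $\omega$.

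Take expectations over a true trajectory of $\omega$. Let $\xi_h$ and $\lambda_h$ be the ratio and the missing mass at step $h$, at the levels assigned by $\mathcal M$. Put
$$X=e^{\beta R},\qquad L_h=\prod_{l\le h}\xi_l\le2,\qquad U=\sum_hL_{h-1}\lambda_h.$$
The conditional mean of $\xi_h$ is $1-\lambda_h$, so $\mathbb E[L_H+U]=1$.

Let $R_{<h}$ be the reward collected before step $h$. Unrolling (2) gives
$$Z_{\mathcal M}^\omega=\mathbb E[L_HX]+\sum_h\mathbb E\big[L_{h-1}\lambda_h\,e^{\beta R_{<h}}z_h\big].$$
We have $e^{-|\beta|H}X\le e^{\beta R_{<h}}z_h\le X$. Therefore, by the Cauchy–Schwarz inequality,
$$\begin{aligned}|Z_{\mathcal M}^\omega-Z^\omega|&\le|\mathrm{Cov}(L_H+U,X)|+\min\{1,|\beta|H\}\,\mathbb E[UX]\\&\le\big(\|L_H-1\|_2+2\|U\|_2\big)\,\mathrm{sd}(X)+|\beta|H\,\mathbb E[U]\,Z^\omega.\end{aligned}$$

Now $|L_H-1|\le2\sum_h|\xi_h-1|$ and $U\le2\sum_h\lambda_h$. Lemmas 6 and 7, together with $\lambda_h^2\le\lambda_h$, give
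$$\|L_H-1\|_2^2\le4H\zeta2^{-j},\qquad\|U\|_2^2\le4H\zeta2^{-j},\qquad\mathbb EU\le2\zeta2^{-j}.$$
Finally, $\mathrm{sd}(X)\le|\beta|\sigma Z^\omega$ by Definition 1. ∎

### B.3 Putting All Together

**The stage inequality.** Fix a modification $\psi$ for agent $m$. At $(h,s)$, write $\psi a$ for the modified joint action, and let $\Delta_h^j=|q_h^j-q_h^{j-1}|$.

Sum the guarantee of Algorithm 2 over the $A_m$ constraints $(m,b,\psi_{h,s}(b))$, and multiply by $|\beta|z_h/(A_mN)$. Since $q_h^0$ is constant, we obtain, with $a\sim\hat\pi_h(\cdot\mid s)$,
$$\mathrm{sgn}(\beta)\,\mathbb E\big[q_h^J(s,\psi a)-q_h^J(s,a)\big]\le\frac{3|\beta|z_h}N+3\sum_{j=1}^J\eta_j\,\mathbb E\big[\Delta_h^j(s,\psi a)+\Delta_h^j(s,a)\big].\tag{10}$$

Define
$$\rho=\rho_J+\frac{3|\beta|}N+6\sum_{j=1}^J\eta_j\rho_{j-1},$$
and assume for now that $\rho\le1/2$.

**One step of deviation.** Let $\nu^h$ follow $\psi\diamond\hat\pi$ at steps $1,\dots,h$ and $\hat\pi$ afterwards. These policies are admissible, with $\nu^0=\hat\pi$ and $\nu^H=\psi\diamond\hat\pi$. Write $Z_h=Z^{\nu^h}$.

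Fix $h$ and $\nu\in\{\nu^{h-1},\nu^h\}$. Let $\mathcal M$ be any model that uses level $J$ at all steps other than $h$. Unrolling (2) up to step $h$ gives
$$Z^\nu_{\mathcal M}=c_h+\sum_{s,a}\alpha_h(s)\,\nu_h(a\mid s)\,q_h^{\mathcal M(h,s,a)}(s,a).\tag{11}$$
The numbers $c_h\ge0$ and $\alpha_h(s)\ge0$ depend only on the earlier steps. They are the same for both choices of $\nu$ and for all such $\mathcal M$.

At each admissible $(h,s,a)$, let $\mathcal M^+$ choose whichever of the levels $j-1$ and $j$ gives the larger $q$. Let $\mathcal M^-$ choose the other. By (11) and Lemma 8,
$$\sum_{s,a}\alpha_h(s)\nu_h(a\mid s)\Delta_h^j(s,a)=Z^\nu_{\mathcal M^+}-Z^\nu_{\mathcal M^-}\le2\rho_{j-1}Z^\nu.\tag{12}$$
Using level $J$ everywhere in (11), together with $q_h^J\ge z_h$, also gives
$$z_h\sum_s\alpha_h(s)\le(1+\rho_J)\min\{Z_{h-1},Z_h\}\le Z_{h-1}+Z_h.\tag{13}$$

Multiply (10) by $\alpha_h(s)$ and sum over $s$. By (11), the left side becomes $\mathrm{sgn}(\beta)$ times the difference between the level-$J$ values of $\nu^h$ and $\nu^{h-1}$. Replace these by their true values using Lemma 8, and bound the right side by (12) and (13). This yields
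$$\mathrm{sgn}(\beta)(Z_h-Z_{h-1})\le\rho\,(Z_h+Z_{h-1}).$$
For either sign of $\beta$, it follows that
$$V^{\nu^h}-V^{\nu^{h-1}}\le\frac1{|\beta|}\log\frac{1+\rho}{1-\rho}\le\frac{3\rho}{|\beta|}.$$

**The rate.** Summing over $h$ and maximizing over $\psi$ gives $\mathrm{Gap}_m(\hat\pi)\le3H\rho/|\beta|$. If instead $\rho>1/2$, then $\mathrm{Gap}_m(\hat\pi)\le H\le2H\rho$. In both cases,
$$\mathrm{Gap}_m(\hat\pi)\le3H(1+|\beta|)\,\frac{\rho}{|\beta|}.$$
Since $\eta_j=\Lambda2^j/N$ and $\Lambda\ge1$,
$$\frac\rho{|\beta|}\lesssim\frac\Lambda N\sum_{j=1}^J\Big(\sigma\sqrt{H\zeta2^j}+H\zeta\Big)\lesssim\Lambda\Big(\sigma\sqrt{\frac{H\zeta}N}+\frac{JH\zeta}N\Big).$$
We have $\Lambda\lesssim(1+|\beta|)H\iota$ and $JH\zeta/N\lesssim\Gamma/K$. This proves the stated bound.

The two events we used do not depend on $m$, so the bound holds for all agents together. If no $N\ge2$ is available, then $K\lesssim\Gamma$ and the bound is trivial.

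**Risk-neutral agents.** Replacing $\beta_m=0$ by $\beta'=1/(H^2K)$ changes every value by at most $\beta'H^2/8=1/(8K)$, by Hoeffding's lemma. The map $R\mapsto e^{\beta'R}$ is at least $1$ and is $e\beta'$-Lipschitz on $[0,H]$. So the exposure grows by a factor of at most $e$. Both changes are absorbed by $C$.

### B.4 Proof for the Polynomial-Time Variant

Replace the grid in Algorithm 2 by the central-cut ellipsoid method, started from the ball of radius $2\sqrt d$ about the origin. Let $y$ be the current center.

- If some $y_i\le0$, keep the half-space $\{y':y_i'\ge y_i\}$.
- Otherwise run the walk, add its output $a$ to $\mathcal D$, and keep $\{y':\langle y'-y,g(a)-\tau(a)\rangle\ge0\}$. If $g(a)=\tau(a)$, return the point mass at $a$ instead.

Each cut multiplies the volume by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988). Stop after $O(d^2\log(dB))$ cuts, when the volume is below $\gamma^d$.

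Suppose the feasibility claim of Lemma 5 failed. By (9) and Lemma 4, the cube $y^*+(0,\gamma]^d$ would survive every cut, contradicting the volume bound. So the claim holds, with $O(d^2\iota(1+\beta_*H))$ walks per stage. Dividing the budget that defines $N$ by $1+\beta_*H$ leaves the rest of the proof unchanged.

For the last step of Algorithm 2, it suffices to minimize $\max_i\mathbb E[g_i-2\tau_i]$ over distributions on $\mathcal D$ to additive accuracy $1$, because $\tau_i\ge1$. This linear program takes $\mathrm{poly}(d,\log B)$ operations. Stationary distributions, moves of the walk and the dynamic programs each take polynomially many operations, counting exponentials, logarithms, square roots and uniform draws at unit cost. Lemma 4 bounds the number of moves. ∎
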